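# Extrapolation of Interaction Models from Marginal Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a model with arbitrary $k$-wise interactions, fitted under one distribution, stays accurate under another of which only the low-order marginals are covered. For $d$ Gaussian features whose correlation matrix has smallest eigenvalue $\lambda$, we show that the worst-case growth of the squared error is $\Theta_k((d/\lambda)^k)$. This was previously known only for additive models. For graphical models with arbitrarily strong dependence, we determine the order of the marginals that must be covered: exactly treewidth plus one when $k=1$, and within a factor of two for every graph and every $k$.

## I. Introduction

In learning under covariate shift, a model is fitted under a source distribution $P$ and used under a target distribution $Q$. The standard guarantees depend on the joint density ratio $dQ/dP$ [1]. With $d$ features, this ratio is typically exponential in $d$, or infinite.

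A much weaker requirement is that $P$ cover the marginals of $Q$ on small sets of features. It is natural for models of the form $f(x)=\sum_{|S|\le k}f_S(x_S)$, where the components $f_S$ are arbitrary functions. When the features are independent under $P$, the Hoeffding decomposition [2], [3] makes the components orthogonal, and each can be transferred to $Q$ separately. When the features are dependent, however, large components may cancel under $P$ and fail to cancel under $Q$.

Several studies have considered this difficulty. Dong and Ma [4] treated additive models ($k=1$). For Gaussian features with matching marginals they bounded the ratio of target error to source error by $d/\lambda$, where $\lambda$ is the smallest eigenvalue of the source correlation matrix. The underlying eigenvalue inequality also appears in [5]. Models with pairwise interactions were left as an open question in [4]. Decompositions with interactions and dependent features were developed in [6]–[8], but the stability results there compare the joint density pointwise with a product density, which excludes correlated Gaussians. For Gaussians, a theorem of Hartz on sums of Fock spaces [9] yields a finite constant, without an explicit dependence on $d$ or $\lambda$. The transfer inequalities of [10] apply to polynomials of bounded algebraic degree, rather than to arbitrary components.

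A second line of work replaces conditioning assumptions by Markov structure. In [11], a transfer inequality was proved for additive functions of a Markov trajectory, in order to learn rewards from outcome labels. In [12] it was shown that an outcome in which all the steps interact can require exponentially many trajectories. Low-degree approximation under graphical models was studied in [13], and a treewidth dichotomy for the preconditioned Lasso was proved in [14]. These last two works do not concern distribution shift.

In this work we treat interactions of every order in both settings. For Gaussian features, we show that coverage of the $k$-wise marginals suffices, with the optimal factor $(d/\lambda)^k$. The case $k=2$ answers the question of [4] for Gaussian sources and arbitrary targets. For graphical models we assume nothing about conditioning or mixing, and find that $k$-wise coverage is no longer enough. On a graph $G$, the order required is, within a factor of two,
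$$
\omega_k(G)\triangleq\min_{Z}\big\{|Z|+k\,(\operatorname{tw}(G-Z)+1)\big\},\tag{1}
$$
where $Z$ ranges over sets of vertices and $\operatorname{tw}$ denotes treewidth. We finally show that these error ratios govern the target risk of least squares, and that no other estimator avoids them.

## II. Framework and Background

Let $P$ and $Q$ be distributions of $x=(x_1,\dots,x_d)$. For $S\subseteq[d]$, let $P_S$ and $Q_S$ denote the laws of $x_S$. The *interaction models of order* $k\ge1$ are
$$
\mathcal F_k\triangleq\Big\{\sum_{|S|\le k}f_S(x_S)\;:\;f_S\text{ measurable},\ \mathbb E_Pf_S^2<\infty\Big\}.
$$
The *coverage of order* $m$, denoted by $C_m$, is the smallest constant such that $Q_S\le C_mP_S$ for all $|S|\le m$. It may be finite even when $Q$ is singular with respect to $P$.

Our goal is to bound the *error ratio* $\rho_k(P,Q)$, the smallest constant such that
$$
\mathbb E_Qf^2\le\rho_k(P,Q)\,\mathbb E_Pf^2\qquad\text{for all }f\in\mathcal F_k .
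$$
Since $\mathcal F_k$ is a linear space, this inequality applies to the difference between a fitted model and the true one. We write $\|\cdot\|_P$ and $\|\cdot\|_Q$ for the two $L^2$ norms.

We consider two alternative assumptions on the source. No structure is assumed of the target.

**Assumption 1.** $P=N(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue $\lambda>0$.

Neither $C_m$ nor $\rho_k$ changes under invertible transformations of the individual features. Results under Assumption 1 therefore extend to Gaussian copulas with continuous marginals.

**Assumption 2.** Each feature takes finitely many values, and $P$ factorizes over a graph $G$ on $[d]$. That is, $P(x)$ is a product of nonnegative functions, each depending on one clique of $G$.

Our bounds will not depend on the alphabet sizes or on the factors.

Call a graph with ordered vertices *perfectly ordered* if the earlier neighbors of each vertex form a clique. Induced subgraphs inherit this property. The *treewidth* $\operatorname{tw}(G)$ is the least $w$ such that $G$ is a spanning subgraph of a perfectly ordered graph in which each vertex has at most $w$ earlier neighbors. The graph with no vertices has treewidth $-1$.

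Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of pairwise touching, nonempty, connected vertex sets. The *order* of a family is the least size of a vertex set that meets all of its members. We use the theorem of Seymour and Thomas [15]: the largest order of a bramble in $G$ equals $\operatorname{tw}(G)+1$.

## III. A Transfer Theorem for Gaussian Features

The representation of $f$ as a sum of components is not unique. The next proposition shows that it can be chosen so that cancellation is limited. Its constant does not depend on the algebraic degree of $f$, which is what allows us to pass to arbitrary components. The proof is given in Appendix A.

**Proposition 3.** Let Assumption 1 hold, and let $f$ be a sum of polynomials in at most $k$ features each. Then there are polynomials $h_S(x_S)$ such that $f=\sum_{|S|\le k}h_S$ on $\mathbb R^d$ and
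$$
\sum_{|S|\le k}\|h_S\|_P\le\sqrt{c_k}\,\Big(\frac d\lambda\Big)^{k/2}\|f\|_P,
\qquad c_k\triangleq\big(1+2^k\sqrt{2^kk!}\big)^{2k+2}.
$$

**Theorem 4.** Let Assumption 1 hold. Then for every $Q$,
$$
\rho_k(P,Q)\le c_k\,C_k\,(d/\lambda)^k .
$$
Conversely, for every $d\ge2k$ and $\lambda\in(0,1]$, there are $P$ satisfying Assumption 1 and $Q$ with $C_k\le2$ such that $\rho_k(P,Q)\ge c_k'(d/\lambda)^k$, where $c'_k>0$ depends only on $k$.

*Proof.* We may assume that $C_k<\infty$. If the components of $f$ are polynomials, then
$$
\|f\|_Q\le\sum_S\|h_S\|_Q\le\sqrt{C_k}\sum_S\|h_S\|_P,
$$
and Proposition 3 gives the bound. For general $f$, approximate each component by polynomials in $L^2(P_S)$, where polynomials are dense. Since $Q_S\le C_kP_S$, the sums of the approximations converge to $f$ in both $L^2(P)$ and $L^2(Q)$. The bound passes to the limit.

For the converse, let $\Pi=\mathbf 1\mathbf 1^\top/d$ and
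$$
\Sigma=\frac{d-\lambda}{d-1}(I-\Pi)+\lambda\Pi .
$$
This matrix has unit diagonal and smallest eigenvalue $\lambda$. For $|S|\le k\le d/2$, the eigenvalues of $\Sigma_{SS}$ lie in $[1/2,2]$. Hence the density of $P_S$ on $[1,2]^S$ is at least $q\triangleq(4\pi)^{-k/2}e^{-4k}$.

Let $Q=(1-q)P+q\,\mathrm{Unif}([1,2]^d)$, so that $C_k\le2$. The function $f=(d^{-1/2}\sum_ix_i)^k$ belongs to $\mathcal F_k$ and satisfies
$$
\mathbb E_Pf^2=(2k-1)!!\,\lambda^k,\qquad \mathbb E_Qf^2\ge q\,d^k .\qquad\blacksquare
$$

The order of coverage in Theorem 4 cannot be lowered, even when $\Sigma=I$. Let $\Phi$ be the standard normal distribution function. Obtain $Q$ by conditioning $P$ on the event that the fractional part of $\Phi(x_1)+\dots+\Phi(x_k)$ is at most $\varepsilon$. Then $C_{k-1}=1$, while the indicator of this event shows that $\rho_k\ge1/\varepsilon$.

## IV. Graphical Models, and the Order of Coverage

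When the dependence may be arbitrarily strong, $k$-wise coverage fails already for a Markov chain on four bits. Let $x_1,x_3$ be independent fair bits, and set $x_2=x_1\oplus a$ and $x_4=x_3\oplus b$. Here $a,b$ are Bernoulli$(\varepsilon)$ variables independent of $(x_1,x_3)$. Take $a$ and $b$ independent under $P$ and equal under $Q$. All three-wise marginals agree, yet $f=(x_1-x_2)(x_3-x_4)\in\mathcal F_2$ has $\mathbb E_Pf^2=\varepsilon^2$ and $\mathbb E_Qf^2=\varepsilon$.

We therefore define $m_k(G)$ as the least $m$ such that $\rho_k(P,Q)$ is uniformly bounded over all $P$ satisfying Assumption 2 and all $Q$ with $C_m\le2$.

### A. A Parseval Identity with Local Components

Let $\Gamma$ be a perfectly ordered graph on a set $V$. Let $K_i$ be the clique consisting of $i$ and its earlier neighbors. We say that a function has *clique degree at most* $k$ if it is a sum of terms, each depending on a union of at most $k$ cliques of $\Gamma$. Every function in $\mathcal F_k$ has this property. The next proposition combines vertex elimination [16] with a recursion on the second moment.

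**Proposition 5.** Let $P$ factorize over $\Gamma$, and let $f$ have clique degree at most $k$, where $k\ge0$. Then there are functions $h_S$, indexed by $S\subseteq V$ with $|S|\le k$, such that $h_S$ depends only on the features in $\bigcup_{i\in S}K_i$, and
$$
f=\sum_Sh_S\ \text{ on the support of }P,\qquad \sum_S\mathbb E_Ph_S^2=\mathbb E_Pf^2 .
$$

*Proof.* We use induction on $|V|$, for all $k$ simultaneously. If $V$ is empty or $k=0$, then $f$ is constant and we take $h_\emptyset=f$.

Otherwise, let $i$ be the last vertex. Every clique containing $i$ lies in $K_i$. Hence the conditional law of $x_i$ given the other features is a kernel $p(x_i\mid x_{K_i\setminus i})$, which we define arbitrarily on values of probability zero. Summing out $x_i$ replaces the factors that contain $i$ by one factor on the clique $K_i\setminus i$. The law of the remaining features therefore factorizes over $\Gamma-i$. Define
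$$
\bar f=\sum_{x_i}p(x_i\mid x_{K_i\setminus i})\,f,\qquad r=f-\bar f .
$$

A term of $f$ that does not involve $i$ appears unchanged in $\bar f$ and cancels in $r$. Consider a term on cliques $L_1,\dots,L_k$ with $i\in L_1$, so that $L_1\subseteq K_i$. Its contribution to $\bar f$ depends on the cliques $K_i\setminus i,L_2\setminus i,\dots,L_k\setminus i$. Its contribution to $r$ depends on $K_i\cup L_2\cup\dots\cup L_k$.

Thus $\bar f$ has clique degree at most $k$ in $\Gamma-i$. The induction hypothesis, applied to $\bar f$, provides the components $h_S$ with $i\notin S$.

Next, fix a value $z$ of $x_{K_i}$ of positive probability. The conditional law $P(\cdot\mid z)$ factorizes over $\Gamma-K_i$, and $r(z,\cdot)$ has clique degree at most $k-1$ in that graph. The induction hypothesis provides components $r_{z,S}$ for $S\subseteq V\setminus K_i$ with $|S|\le k-1$. Set $h_{S\cup\{i\}}(x)=r_{z,S}(x)$ when $x_{K_i}=z$, and set it to zero when $x_{K_i}$ has probability zero. All other components whose index contains $i$ are zero.

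These components depend on the stated features, and they sum to $\bar f+r=f$ on the support. Finally,
$$
\begin{aligned}
\mathbb E_Pf^2&\overset{(a)}{=}\mathbb E_P\bar f^2+\sum_zP(x_{K_i}=z)\,\mathbb E_P[r^2\mid z]\\
&\overset{(b)}{=}\sum_{S\not\ni i}\mathbb E_Ph_S^2+\sum_{S\ni i}\mathbb E_Ph_S^2,
\end{aligned}
$$
where $(a)$ holds because $\bar f$ is a conditional expectation of $f$, and $(b)$ follows from the two uses of the induction hypothesis. $\blacksquare$

Let $N_k\triangleq\sum_{j\le k}\binom dj$, and recall $\omega_k(G)$ from (1).

**Theorem 6.** Let Assumption 2 hold. Then for every $Q$,
$$
\rho_k(P,Q)\le N_k\,C_{\omega_k(G)} .
$$
In particular, $\rho_k(P,Q)\le N_k\,C_{k(w+1)}$ when $\operatorname{tw}(G)\le w$.

*Proof.* Write $\omega=\omega_k(G)$, let $Z$ attain the minimum in (1), and assume that $C_\omega<\infty$.

A clique of $G$ has at most $|Z|+\operatorname{tw}(G-Z)+1\le\omega$ vertices. If $Q(x)>0$, the restriction of $x$ to each clique therefore has positive probability under $P$. Every factor is then positive at $x$, so $P(x)>0$.

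For each value of $x_Z$ of positive probability, the conditional law of the other features factorizes over $G-Z$. Apply Proposition 5 to this law, using a perfectly ordered supergraph that attains $\operatorname{tw}(G-Z)$, and average over $x_Z$. We obtain at most $N_k$ functions $h_S$, each depending on at most $\omega$ features. They sum to $f$ on the support of $P$, and hence on that of $Q$, and $\sum_S\mathbb E_Ph_S^2=\mathbb E_Pf^2$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_Qf^2\le N_k\sum_S\mathbb E_Qh_S^2\le N_kC_\omega\sum_S\mathbb E_Ph_S^2=N_kC_\omega\,\mathbb E_Pf^2 .\qquad\blacksquare
$$

For fixed $k$ and $w$, the factor $Cd^k$ is optimal at every coverage level $C\ge2$. To see this, take $s=\lfloor d/(w+1)\rfloor\ge k$ independent blocks of $w+1$ bits, and let any leftover features be constant. Let the parity $a_l$ of block $l$ be Bernoulli$(\varepsilon)$, and let the block be uniform given its parity. For small $\varepsilon$, set
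$$
Q=(1-q)P+q\,P(\cdot\mid a_1=\dots=a_s=1),\qquad q=(C-1)\varepsilon^k .
$$
A set of $k(w+1)$ features contains at most $k$ full blocks, and a partial block is independent of its parity. Hence $C_{k(w+1)}\le C$.

Now let $\sigma_l$ be the first bit of block $l$, recoded as $\pm1$. To make the parity visible to an additive function, we modify each block as follows. If $w=0$, put $\psi_l=a_l-\varepsilon$. If $w\ge1$, replace the law of the block by one that is all zeros with probability $\varepsilon$ (the event $a_l=1$) and is otherwise a uniformly chosen vector with a single one. Then $a_l=1-\sum_{v\in\text{block }l}x_v$, so $\psi_l=a_l-\varepsilon$ is additive, and the recoding $\sigma_l$ plays no further role. For $\varepsilon\le1/2$, a partial block is all zeros with probability at least $1/(2w+2)$. Taking instead $q=(C-1)\varepsilon^k(2w+2)^{-k(w+1)}$ therefore keeps $C_{k(w+1)}\le C$. For $f=\sum_{|I|=k}\prod_{l\in I}\psi_l\in\mathcal F_k$, we have
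$$
\mathbb E_Pf^2=\binom sk\varepsilon^k(1-\varepsilon)^k,\qquad
\mathbb E_Qf^2\ge q\binom sk^2(1-\varepsilon)^{2k}.
$$
As $\varepsilon\to0$, the resulting lower bound on the ratio tends to $(C-1)(2w+2)^{-k(w+1)}\binom sk=\Omega_{k,w}(Cd^k)$.

### B. Brambles as Obstructions

Define a *$k$-bramble* to be a family of nonempty connected vertex sets in which any $k+1$ distinct members include two that touch. A $1$-bramble is a bramble. Let $b_k(G)$ be the largest order of a $k$-bramble in $G$.

**Proposition 7.** For every $G$ and $k$, we have $m_k(G)\ge b_k(G)$.

*Proof.* Let $\mathcal B$ be a $k$-bramble of order greater than $m$, and fix $t>1$. We construct a hard-core model on $\mathcal B$ for which $C_m\le2$ and $\rho_k\ge t$.

The alphabet of vertex $v$ is $\{0\}\cup\{B\in\mathcal B:v\in B\}$. For each edge $\{u,v\}$, and in both orientations, impose the following constraint: if $x_u=B\ne0$, then $x_v=B$ when $v\in B$, and $x_v=0$ when $v\notin B$. Give vertex $v$ the factor $1$ when $x_v=0$, and the factor $t^{1/|B|}$ when $x_v=B$. The resulting distribution $P$ factorizes over $G$.

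Since each $B$ is connected, a label $B$ that occurs at all occurs on the whole of $B$, and all outside neighbors of $B$ carry $0$. The configurations of positive probability thus correspond exactly to the subfamilies of $\mathcal B$ in which no two members touch. The size of the subfamily is the additive function
$$
\nu(x)=\sum_{v:\,x_v\ne0}\frac1{|x_v|},
$$
and $P(x)\propto t^{\nu(x)}$ on the support. By the definition of a $k$-bramble, $\nu\in\{0,\dots,k\}$ there. Therefore
$$
f(x)=\prod_{j=1}^k\Big(1-\frac{\nu(x)}j\Big)\in\mathcal F_k
$$
coincides on the support with the indicator of the all-zero configuration.

Let $p=P(x=0)$. Any set $S$ of at most $m$ vertices misses some $B\in\mathcal B$, and the configuration consisting of $B$ alone has probability $tp$. Hence $tp\le P(x_S=0)\le1$. It follows that $Q=(1-tp)P+tp\,\delta_0$ has $C_m\le2$. On the other hand, $\mathbb E_Pf^2=p$ and $\mathbb E_Qf^2\ge tp$. Since $t$ is arbitrary, $m_k(G)>m$. $\blacksquare$

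**Theorem 8.** For every graph $G$ and every $k\ge1$,
$$
m_1(G)=\operatorname{tw}(G)+1,\qquad \tfrac12\,\omega_k(G)\le m_k(G)\le\omega_k(G).
$$
If $G$ has treewidth $w$ and contains $k$ vertex-disjoint subgraphs of treewidth $w$, then $m_k(G)=k(w+1)$.

*Proof.* Theorem 6 gives $m_k(G)\le\omega_k(G)\le k(\operatorname{tw}(G)+1)$.

Let $G_1,\dots,G_k$ be vertex-disjoint subgraphs of $G$. By [15], $G_l$ has a bramble of order $\operatorname{tw}(G_l)+1$. The union of these brambles is a $k$-bramble, since among any $k+1$ members two come from the same bramble. The orders add, so
$$
b_k(G)\ge\sum_{l=1}^k\big(\operatorname{tw}(G_l)+1\big).\tag{2}
$$
Together with Proposition 7, this proves both exact statements.

It remains to show that $\omega_k(G)\le2b$, where $b=b_k(G)$. We use a packing and covering argument of the kind found in [17]. Let $\mathcal B$ be the family of nonempty connected sets $A$ with $\operatorname{tw}(G[A])+1>b/k$. By (2), it does not contain $k$ pairwise disjoint members. It is therefore a $k$-bramble, and some set $Z$ with $|Z|\le b$ meets all of its members. No component of $G-Z$ belongs to $\mathcal B$, so $\operatorname{tw}(G-Z)+1\le b/k$. Substituting this $Z$ in (1) gives $\omega_k(G)\le2b$. $\blacksquare$

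For example, Markov chains of length $d\ge2k$ require coverage of order exactly $2k$. For fixed $k$, a family of graphs admits a bounded order of coverage if and only if it has bounded treewidth.

## V. A Least Squares Algorithm

We now turn the preceding inequalities into learning guarantees. We observe $n$ independent pairs $(x,y)$ with $x\sim P$, $|y|\le1$, and $\mathbb E[y\mid x]=f^*(x)$. The function $f^*$ belongs to a known finite class $\mathcal H\subset\mathcal F_k$ of functions with values in $[-1,1]$. Let $\hat f$ minimize the empirical squared error over $\mathcal H$. This algorithm uses no knowledge of $P$, $Q$, or $G$.

**Theorem 9.** With probability at least $1-\delta$, simultaneously for all $Q$,
$$
\mathbb E_Q(\hat f-f^*)^2\le38\,\rho_k(P,Q)\,\frac{\log(|\mathcal H|/\delta)}n .
$$
Here $\rho_k\le c_kC_k(d/\lambda)^k$ under Assumption 1, and $\rho_k\le N_kC_{\omega_k(G)}$ under Assumption 2.

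Conversely, suppose that $\rho_k(P,Q)<\infty$. For all sufficiently large $n$, there is a class of two functions on which every estimator has worst-case expected squared target error at least $\rho_k(P,Q)/(64n)$.

*Proof.* For $f\in\mathcal H$, let $\ell=(f(x)-y)^2-(f^*(x)-y)^2$ and $e_f=\mathbb E_P(f-f^*)^2$. Then $\mathbb E\ell=e_f$, $|\ell|\le4$, and $\mathbb E\ell^2\le16e_f$. By Bernstein's inequality, the empirical mean of $\ell$ is nonpositive with probability at most $\exp(-ne_f/38)$. A union bound gives $e_{\hat f}\le38\log(|\mathcal H|/\delta)/n$ with probability at least $1-\delta$. Since $\hat f-f^*\in\mathcal F_k$, the upper bounds follow from the definition of $\rho_k$ and Theorems 4 and 6.

For the converse, testing indicators of events on $k$ features shows that $C_k\le\rho_k<\infty$. Truncating the components of a function in $\mathcal F_k$ thus gives convergence in both norms. Hence there is a bounded $f\in\mathcal F_k$ with $\mathbb E_Pf^2=1$ and $\mathbb E_Qf^2\ge\rho_k/2$.

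Let $g=f/(4\sqrt n)$, with $n$ large enough that $|g|\le1/2$. Take $\mathcal H=\{g,-g\}$ and $y\in\{-1,1\}$. Bounding the conditional Kullback–Leibler divergence by the $\chi^2$ divergence shows that the divergence between the two laws of the sample is at most
$$
n\,\mathbb E_P\frac{4g^2}{1-g^2}\le\frac13 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimate $\tilde f$ satisfies $\|\tilde f-g\|_Q^2+\|\tilde f+g\|_Q^2\ge2\|g\|_Q^2$. Its average risk over the two hypotheses is therefore at least $\|g\|_Q^2/2\ge\rho_k/(64n)$. $\blacksquare$

As an application, let $x_1,\dots,x_d$ be the state-action pairs of an episode in a finite Markov decision process. Suppose that the behavior policy uses only the current state and the previous $w\ge1$ steps. Then $P$ factorizes over a graph of treewidth at most $w$. Any outcome that is a polynomial of degree $k$ in the per-step rewards belongs to $\mathcal F_k$, for instance the squared return when $k=2$. For fixed $k$, Theorem 9 shows that such an outcome can be learned from trajectory labels alone, with squared error $O(d^kC_{k(w+1)}\log(|\mathcal H|/\delta)/n)$ under any target policy. The coverage here concerns tuples of steps, and is a stronger condition than the state-action coverage of [11], [12].

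## VI. Conclusion

We have shown when marginal coverage allows models with interactions to extrapolate. For Gaussian features, order $k$ is necessary and sufficient, and the worst-case error ratio is $\Theta_k((d/\lambda)^k)$. For graphical models with unrestricted factors, the order required is governed by treewidth, and the ratio is then at most $N_k$ times the coverage.

Two quantitative gaps remain. The constant $c_k=\exp(O(k^2\log k))$ has not been optimized, so Theorem 4 is sharp only for fixed $k$. For $k\ge2$, Theorem 8 determines $m_k(G)$ on general graphs only within a factor of two. We also note that the construction in Proposition 7 uses alphabets that grow with the graph, so a fixed alphabet might permit a smaller order.

## Appendix A. Proof of Proposition 3

We use the hierarchically orthogonal components of [6], [7], and bound each one by testing $f$ against a suitable polynomial.

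**Notation.** Write
$$
x=\sqrt\lambda\,g+(\Sigma-\lambda I)^{1/2}g',
$$
where $\xi=(g,g')$ is a standard Gaussian vector in $\mathbb R^{2d}$. Then $x_i=v_i\cdot\xi$ for linearly independent unit vectors $v_i$. In this appendix, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of $\xi$, and $|\cdot|$ is the Euclidean norm.

For $u\in\mathbb R^{2d}$, let $D_u$ be differentiation in direction $u$, acting on polynomials in $\xi$. By Gaussian integration by parts, its adjoint is the creation operator $D_u^*p=(u\cdot\xi)p-D_up$ (see [18]). The operators $D_u^*$ commute with one another, and
$$
D_uD_{u'}^*-D_{u'}^*D_u=(u\cdot u')\,I.\tag{3}
$$
In particular,
$$
\|D_u^*p\|^2=|u|^2\|p\|^2+\|D_up\|^2\ge|u|^2\|p\|^2.\tag{4}
$$
On polynomials in $x$, we have $D_u=\sum_l(u\cdot v_l)\,\partial_l$, where $\partial_l=\partial/\partial x_l$.

Let $\mathcal P_S$ be the space of polynomials in $x_S$, and let $\partial_S=\prod_{i\in S}\partial_i$. Let $(w_i^S)_{i\in S}$ be the basis of $\operatorname{span}\{v_i:i\in S\}$ dual to $(v_i)_{i\in S}$, and define
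$$
A_S=\prod_{i\in S}D^*_{w_i^S},\qquad \kappa_S=\prod_{i\in S}|w_i^S| .
$$
Since $w_i^S\cdot v_i=1$, we have $|w_i^S|\ge1$, and so $\kappa_S\ge1$. On $\mathcal P_S$ we have $D_{w_i^S}=\partial_i$, and each $D^*_{w_i^S}$ maps $\mathcal P_S$ into itself.

**Choice of components.** For $L\ge|S|$, the operator $A_S$ maps the polynomials in $\mathcal P_S$ of degree at most $L-|S|$ into those of degree at most $L$. Its adjoint between these finite-dimensional spaces is $\partial_S$. Hence $\mathcal P_S=A_S\mathcal P_S\oplus\ker\partial_S$. The kernel is spanned by the monomials that omit some feature of $S$. Splitting the components of $f$ in order of decreasing $|S|$, we obtain the polynomial identity
$$
f=\sum_{|S|\le k}h_S,\qquad h_S=A_Sp_S,\quad p_S\in\mathcal P_S .
$$

**A bound on test polynomials.** Let $\beta=\sqrt{2^kk!}$. Suppose that the vectors $(u_i)_{i\in S}$ satisfy $u_i\cdot v_l=\mathbf 1\{i=l\}$ for $i,l\in S$. We claim that
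$$
\Big\|\prod_{i\in S}D_{u_i}^*\,p_S\Big\|\le\beta\,\frac{\prod_{i\in S}|u_i|}{\kappa_S}\,\|h_S\|.\tag{5}
$$

Write $w_i=w_i^S$ and $u_i=w_i+z_i$. Each $z_i$ is orthogonal to $\operatorname{span}\{v_l:l\in S\}$. Thus $D_{z_i}$ vanishes on $\mathcal P_S$, and $D_{z_i}^*$ commutes with multiplication by elements of $\mathcal P_S$. Expanding the product gives
$$
\prod_{i\in S}D_{u_i}^*\,p_S=\sum_{I\subseteq S}\Big(\prod_{i\in I}D_{z_i}^*1\Big)\Big(\prod_{i\in S\setminus I}D_{w_i}^*\,p_S\Big).
$$
In each summand, the first factor is a polynomial in the variables $z_i\cdot\xi$, and the second is a polynomial in $x_S$. The factors are independent, so their norms multiply.

By repeated use of (3), the squared norm of the first factor is
$$
\sum_{\sigma}\prod_{i\in I}z_i\cdot z_{\sigma(i)}\le k!\prod_{i\in I}|z_i|^2,
$$
where $\sigma$ ranges over permutations of $I$. Applying $\prod_{i\in I}D_{w_i}^*$ to the second factor yields $h_S$. By (4), the norm of that factor is therefore at most
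$$
\frac{\|h_S\|}{\prod_{i\in I}|w_i|}=\frac{\|h_S\|}{\kappa_S}\prod_{i\in S\setminus I}|w_i| .
$$
Summing over $I$ bounds the left side of (5) by $\sqrt{k!}\,\kappa_S^{-1}\|h_S\|\prod_{i\in S}(|z_i|+|w_i|)$. Since $z_i\perp w_i$, we have $|z_i|+|w_i|\le\sqrt2\,|u_i|$, which proves (5).

**A recursion for the components.** Let $E_i$ integrate out $g_i$, and let $\Delta_S=\prod_{i\in S}(I-E_i)$. These are commuting orthogonal projections. Let $e_i\in\mathbb R^{2d}$ be the coordinate vector of $g_i$, and set $u_i=e_i/\sqrt\lambda$. Then $u_i\cdot v_l=\mathbf 1\{i=l\}$ for all $l\in[d]$, so $D_{u_i}=\partial_i$ on all polynomials in $x$.

Fix $S$, and define $F=\prod_{i\in S}D_{u_i}^*\,p_S$. For $i\in S$, the polynomial $F$ lies in the range of $D_{e_i}^*$, so it is orthogonal to every polynomial that does not involve $g_i$. Hence $E_iF=0$ for $i\in S$, and $\Delta_SF=F$. We have
$$
\begin{aligned}
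\langle\Delta_Sf,F\rangle
&\overset{(a)}{=}\langle\partial_Sf,p_S\rangle
\overset{(b)}{=}\sum_{T\supseteq S}\langle\partial_Sh_T,p_S\rangle\\
&\overset{(c)}{=}\|h_S\|^2+\sum_{T\supsetneq S}\Big\langle h_T,\prod_{i\in S}D^*_{w_i^T}\,p_S\Big\rangle,
\end{aligned}
$$
where the sums are over $|T|\le k$. Here $(a)$ uses $\Delta_SF=F$ and adjointness, $(b)$ holds because $\partial_Sh_T=0$ unless $S\subseteq T$, and $(c)$ uses $\partial_i=D_{w_i^T}$ on $\mathcal P_T$ and adjointness.

We apply (5) to the vectors $u_i$, whose lengths are $\lambda^{-1/2}$. We also apply it to the vectors $(w_i^T)_{i\in S}$, the product of whose lengths is at most $\kappa_T$. With $\alpha_S\triangleq\kappa_S\|h_S\|$, the Cauchy–Schwarz inequality gives
$$
\alpha_S\le\beta\Big(\lambda^{-|S|/2}\|\Delta_Sf\|+\sum_{T\supsetneq S}\alpha_T\Big).\tag{6}
$$
This step divides by $\|h_S\|$, and (6) is trivial when $h_S=0$.

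**Summation.** Consider the orthogonal decomposition [2], [3]
$$
f=\sum_{U\subseteq[d]}f^U,\qquad f^U=\Delta_U\prod_{i\notin U}E_i\,f .
$$
Since $h_T$ does not involve $g_i$ for $i\notin T$, we have $f^U=0$ for $|U|>k$. Also, $\|\Delta_Sf\|^2=\sum_{U\supseteq S}\|f^U\|^2$. Therefore $\sum_{|S|=j}\|\Delta_Sf\|^2\le\binom kj\|f\|^2$, and
$$
\sum_{|S|=j}\|\Delta_Sf\|\le\sqrt{\binom dj\binom kj}\,\|f\|\le2^kd^{j/2}\|f\| .
$$

Let $M=(d/\lambda)^{k/2}\|f\|$ and $R_j=\sum_{j\le|S|\le k}\alpha_S$, with $R_{k+1}=0$. Sum (6) over $|S|=j$. Since $d/\lambda\ge1$ and each $T$ has at most $2^k$ subsets,
$$
R_j-R_{j+1}\le2^k\beta\,(M+R_{j+1}).
$$
Thus $M+R_j\le(1+2^k\beta)(M+R_{j+1})$. Iterating from $j=k$ down to $j=0$ and using $\kappa_S\ge1$, we conclude that
$$
\sum_{|S|\le k}\|h_S\|\le R_0\le(1+2^k\beta)^{k+1}M=\sqrt{c_k}\,(d/\lambda)^{k/2}\|f\| .\qquad\blacksquare
$$
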